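# Volatility density estimation at a fixed sampling frequency: iterated-logarithm minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the stationary law of a spot covariance matrix can be estimated from $n$ prices when the sampling interval $\Delta$ does not shrink. The volatility is an unknown function of a hidden reversible Markov process on an arbitrary state space, and it is $H$-Hölder in mean square. This covers multi-factor, Wishart and rough models. For a distance that metrises weak convergence, the minimax risk is of exact order $(\Delta/\log\log n)^{2H}$. For a density of smoothness $s$ and $L^1$ loss, it is $(\Delta/\log\log n)^{2Hs/(s+2)}$ in every dimension, up to a power of $\log\log\log n$. The estimator applies multiplicative deconvolution to returns over several horizons and extrapolates to a horizon shorter than $\Delta$. The lower bounds remain true if the integrated volatilities are observed without error.

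## 1 Introduction

We wish to estimate the stationary law of an unobserved covariance process $(\Sigma_t)_{t\ge0}$ from observations $Z_\Delta,\dots,Z_{n\Delta}$ of the $d$-dimensional log-price
$$dZ_t=\Sigma_t^{1/2}\,dW_t,\qquad Z_0=0. \tag{1.1}$$
The interval $\Delta\in(0,1]$ is fixed, as it is for a growing record of daily prices.

Non-parametric estimators of the spot volatility density were proposed by van Es, Spreij and van Zanten [18] and by Comte and Genon-Catalot [5]. They deconvolve logarithms of squared returns and obtain powers of $\log n$ for densities of finite smoothness. Following Belomestny and Goldenshluger [1], Brenner Miguel [2] treats the multiplicative noise directly with the Mellin transform, in a bivariate model with diagonal $\Sigma_t$. The occupation measure and the copula of volatility are studied in [14] and [4].

These results require $\Delta\to0$, because a return reflects the average of the volatility over a sampling interval. In [2] the averaging produces a term $\Delta k_1^3k_2^3$ in the risk bound, where $k_1,k_2$ are the cut-offs. For fixed $\Delta$, van Zanten and Zareba [19] estimate the density of the average instead, and Genon-Catalot, Jeantheau and Larédo [6] treat parametric models. Haff et al. [9] estimate the law of a covariance matrix that stays constant over several returns. For a directly observed Markov process, Hansen and Scheinkman [8] use reversibility to exclude aliasing, and Gobet, Hoffmann and Reiß [7] obtain polynomial rates for scalar diffusions.

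We keep the spot law as the target and show that, under reversibility, its minimax risk is governed by
$$\varepsilon_n:=\frac{\Delta}{\log\log n}.$$
A long record thus acts like a shorter sampling interval, but only by the factor $\log\log n$. The logarithmic cost of deconvolution is negligible in comparison.

Two facts lead to this result. First, the characteristic function of a time average extends to a bounded holomorphic function of the window length, with a quantitative estimate near zero. Hence the horizons $\Delta,\dots,N\Delta$ reveal horizons of order $\Delta/\log N$. Extrapolation over window lengths was used by Maillet and Szymanski [15], with finitely many shrinking windows. Second, we construct two reversible volatility processes which fluctuate on the time scale $\varepsilon_n$ and have different marginals, while their first $n$ integrals are close in total variation.

The rest of this section fixes the model. Section 2 contains the estimator and the main theorems, and Section 3 gives examples. Section 4 states the general results on time averages on which the theorems rest. All proofs are in Section 5.

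**Stochastic volatility model.** Fix unit vectors $a_1,\dots,a_D\in\mathbb R^d$ such that the matrices $a_la_l^T$ are linearly independent, and set
$$V_t:=(a_l^T\Sigma_ta_l)_{l\le D}.$$
The coordinate vectors give the target of [2]. With $D=d(d+1)/2$, the vector $V_t$ is the whole matrix $\Sigma_t$ in linear coordinates.

We average each coordinate over its own window:
$$\overline V_t:=\Big(\frac1t\int_{(l-1)t}^{lt}V_{s,l}\,ds\Big)_{l\le D},\qquad \overline V_0:=V_0 .$$
For integers $r\ge0$ and $j\ge1$ put
$$Y_{r,j,l}:=(j\Delta)^{-1}\big(a_l^T(Z_{(r+lj)\Delta}-Z_{(r+(l-1)j)\Delta})\big)^2 .$$
The windows are disjoint, so under the assumptions below
$$(Y_{r,j,l})_{l\le D}\overset{d}{=}(\overline V_{j\Delta,l}\,U_l)_{l\le D}, \tag{1.2}$$
where the $U_l$ are i.i.d. $\chi^2_1$ and independent of the volatility. This is a multiplicative error model with independent errors, even if the assets are correlated.

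**Assumptions on the volatility process.** Let $H\in(0,1/2]$, $q\ge2$ and $K\ge1$. We write $\mathcal V$ for the class of models with the following properties.

- **(A₀)** $W$ is a standard Brownian motion, independent of the process $X$ in (A₁).
- **(A₁)** $\Sigma_t$ is a fixed measurable, integrable, positive definite function of $X_t$. Here $X$ is a stationary, right-continuous Markov process on a Polish space. It is reversible, that is, $(X_0,X_t)\overset d=(X_t,X_0)$ for all $t$.
- **(A₂)** The strong mixing coefficients of $V$ satisfy $\int_0^\infty\alpha_V(t)\,dt\le K$.
- **(A₃)** $\mathbb E|V_0|^q\le K$, and $\mathbb E|V_t-V_0|^2\le Kt^{2H}$ for all $t>0$.

The state space, the dynamics and the function in (A₁) are unknown, and $V$ need not be Markov. Reversibility cannot simply be dropped.

**Proposition 1.1.** *Let $d=1$ and let $K$ be large enough. For each $\Delta\in(0,1]$ there are two models satisfying (A₀)–(A₃), except for reversibility, with the same law of $(Z_{j\Delta})_{j\ge1}$ and different laws of $V_0$.*

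## 2 Stochastic volatility density estimation

**Notation.** Write $\mathcal F\mu(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}\mu(dx)$, and let $\varphi$ be the characteristic function of $V_0$. Our first loss is
$$\mathsf d(\varphi_1,\varphi_2):=\sup_{\xi\in\mathbb R^D}\frac{|\varphi_1(\xi)-\varphi_2(\xi)|}{1+|\xi|^2},$$
which metrises weak convergence.

For densities we use the $L^1$ norm. Fix a real even Schwartz function $\kappa$ with $\mathcal F\kappa=1$ on $\{|\xi|\le1/2\}$ and $\mathcal F\kappa=0$ on $\{|\xi|\ge1\}$. Put $\kappa_k=k^D\kappa(k\,\cdot)$. For $s>0$ the Nikolskii seminorm is
$$|f|_s:=\sup_{k\ge1}k^s\|f-\kappa_k*f\|_1 .$$
The class $\mathcal V_s$ consists of the models in $\mathcal V$ for which $V_0$ has a density $f$ with $|f|_s\le K$.

Constants $c,C>0$ may depend on the fixed parameters, but never on $n$, on $\Delta$ or on the model.

**Estimation strategy.** Set
$$N:=\lfloor(\log n)^{1/5}\rfloor,\qquad L:=\sum_{j=1}^N\frac1j\sim\frac15\log\log n .$$

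The first step removes the noise. The Mellin transform of the $\chi_1^2$ law is
$$\mathcal M(\omega):=\mathbb EU_1^{\mathrm i\omega}=\pi^{-1/2}2^{\mathrm i\omega}\Gamma(\tfrac12+\mathrm i\omega),\qquad|\mathcal M(\omega)|^{-2}=\cosh(\pi\omega).$$
With a spectral cut-off as in [2], and the cosine statistic of Todorov and Tauchen [17], define for $\operatorname{Re}u>0$
$$G_u(y):=\cos\sqrt{2y}+\frac1{2\pi}\int_{-N^4}^{N^4}\frac{\Gamma(-\mathrm i\omega)(u^{\mathrm i\omega}-1)}{\mathcal M(\omega)}\,y^{\mathrm i\omega}\,d\omega .$$
Then $G_u(xU_1)$ is almost unbiased for $e^{-ux}$. We estimate the characteristic function of $\overline V_{j\Delta}$ by
$$\widehat\Phi_j(\xi):=\frac1{n-DN+1}\sum_{r=0}^{n-DN}\prod_{l=1}^DG_{1/N-\mathrm i\xi_l}(Y_{r,j,l}),\qquad j\le N .$$

The second step extrapolates to the horizon $\tau\Delta$, where $\tau\in[4/L,1/2]$. Let
$$w_j\propto\frac{(-1)^{j-1}}{j^2(j-\tau)}\binom Nj\binom{N+j}j,\qquad\sum_{j=1}^Nw_j=1, \tag{2.1}$$
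and put
$$\widehat\varphi_\tau(\xi):=\mathbb 1_{\{|\xi|\le N\}}\sum_{j=1}^Nw_j\widehat\Phi_j(\xi).$$

For the density we take $\tau_n:=2D(\log L)/L$ and $t_n:=\tau_n\Delta\asymp\varepsilon_n\log\log\log n$. The estimator is
$$\widehat f_k(x):=\frac{\mathbb 1_{\{|x|\le L\}}}{(2\pi)^D}\int e^{-\mathrm i\langle\xi,x\rangle}\,\mathcal F\kappa(\xi/k)\,\widehat\varphi_{\tau_n}(\xi)\,d\xi .$$

**Theorem 2.1 (Upper bound of the risk).** *Fix $\Delta\in(0,1]$. For all large $n$, uniformly over $\mathcal V$,*
$$\mathbb E\,\mathsf d(\widehat\varphi_{4/L},\varphi)\le C\varepsilon_n^{2H}.$$
*If $V_0$ has a density $f$, then for $1\le k\le L$ also*
$$\mathbb E\|\widehat f_k-f\|_1\le\|f-\kappa_k*f\|_1+Ck^2t_n^{2H}.$$

The estimator $\widehat\varphi_{4/L}$ does not depend on $H$, $q$ or $K$. The best cut-off for the density depends on $s$, so we select it from the data.

**Data-driven choice of $k$.** We use Lepski's method [12] with $\operatorname{pen}(k):=\chi k^2t_n^{2H}$. Let $\widehat k$ be the least integer $k\in[1,L]$ such that
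$$\|\widehat f_k-\widehat f_{k'}\|_1\le4\operatorname{pen}(k')\quad\text{for all integers }k'\in[k,L].$$

**Theorem 2.2 (Data-driven choice of $k$).** *There is $\chi_0$, not depending on $s$ or $\Delta$, such that for $\chi\ge\chi_0$, $s>0$, fixed $\Delta$ and all large $n$,*
$$\sup_{\mathcal V_s}\mathbb E\|\widehat f_{\widehat k}-f\|_1\le Ct_n^{2Hs/(s+2)}.$$

These estimators use little of the joint law of the returns. The next theorem shows that no use of it can improve the exponents.

**Theorem 2.3 (Lower bound of the risk).** *Let $s>0$ and let $K$ be large enough. There is $n_0$ such that, for all $n\ge n_0$ and all $\Delta\in(0,1]$,*
$$\inf_{\widehat\varphi}\sup_{\mathcal V_s}\mathbb E\,\mathsf d(\widehat\varphi,\varphi)\ge c\,\varepsilon_n^{2H},\qquad
\inf_{\widehat f}\sup_{\mathcal V_s}\mathbb E\|\widehat f-f\|_1\ge c\,\varepsilon_n^{2Hs/(s+2)}.$$
*This holds even if the estimators may also use the matrices $\int_{(j-1)\Delta}^{j\Delta}\Sigma_t\,dt$, $j\le n$.*

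Together the three theorems give the main result.

**Corollary 2.4 (Minimax rates).** *For $K$ large enough, fixed $\Delta$ and all large $n$,*
$$\inf_{\widehat\varphi}\sup_{\mathcal V}\mathbb E\,\mathsf d(\widehat\varphi,\varphi)\asymp\Big(\frac{\Delta}{\log\log n}\Big)^{2H}$$
*and*
$$c\Big(\frac{\Delta}{\log\log n}\Big)^{\frac{2Hs}{s+2}}\le\inf_{\widehat f}\sup_{\mathcal V_s}\mathbb E\|\widehat f-f\|_1\le C\Big(\frac{\Delta\log\log\log n}{\log\log n}\Big)^{\frac{2Hs}{s+2}} .$$

**Remark 2.5.** We have not closed the triple-logarithmic gap for the density. The rule $\widehat k$ adapts to $s$, but its penalty uses $H$ and a bound on $K$. The upper bounds are proved without drift or leverage, while the lower bounds pass to every larger model. The processes in the lower bound have jumps, are unbounded, and use a number of factors that grows with $n$. Smaller classes may therefore allow faster rates.

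## 3 Examples of volatility processes

In each example $X$ has a spectral gap, so $\alpha_V$ decays exponentially. The model belongs to $\mathcal V$ for every $q$ and a suitable $K$.

**Exponential Ornstein–Uhlenbeck processes.** A stationary solution of $dX_t=A_0X_t\,dt+B_0\,d\widetilde W_t$ is reversible if $A_0\operatorname{Cov}(X_0)$ is symmetric. This holds in the example simulated in [2], where
$$\begin{pmatrix}-9&1\\0&-7\end{pmatrix}\frac17\begin{pmatrix}4&1\\1&2\end{pmatrix}=-\begin{pmatrix}5&1\\1&2\end{pmatrix}.$$
The process $V_{t,l}=e^{X_{t,l}}$ satisfies (A₃) with $H=1/2$.

**Multi-factor Cox–Ingersoll–Ross and Wishart processes.** A vector of independent stationary Cox–Ingersoll–Ross processes is reversible. Each variance may be any positive linear combination of its coordinates. We may also take $\Sigma_t=\sum_iX^{(i)}_t(X^{(i)}_t)^T$, with at least $d$ independent non-degenerate reversible Ornstein–Uhlenbeck processes $X^{(i)}$ in $\mathbb R^d$. In both cases $H=1/2$.

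**Rough volatility.** Let $O^{(j)}$ be independent centred Gaussian processes with covariance $e^{-|t|}$, and let $H<1/2$. In the spirit of [3], put
$$\log V_t=\sum_{j\ge1}j^{-H-1/2}O^{(j)}_{jt}.$$
The process $X_t=(O^{(j)}_{jt})_{j\ge1}$ is reversible on $\mathbb R^{\mathbb N}$, and
$$\mathbb E|\log V_t-\log V_0|^2=2\sum_jj^{-1-2H}(1-e^{-jt})\asymp t^{2H},\qquad t\le1.$$
Gaussian moment bounds now give (A₃).

**Comment.** The estimator serves to show that the lower bounds have the right order, and the sample sizes it needs are far beyond simulation. In practice, inference on the spot law from low-frequency data has to rely on more structure than (A₀)–(A₃).

## 4 Time averages of reversible stationary processes

The results of this section do not involve prices. In the first two we assume (A₁) and (A₃).

**Proposition 4.1 (Real windows).** *If $\phi\in C^2([0,\infty)^D)$ has bounded first and second derivatives, then*
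$$|\mathbb E\phi(\overline V_t)-\mathbb E\phi(V_0)|\le C\|\nabla^2\phi\|_\infty\,t^{2H}.$$

For $u\in\mathbb C^D$ with $\operatorname{Re}u_l\ge0$, define $\Phi(t,u):=\mathbb E\exp(-\sum_lu_l\overline V_{t,l})$.

**Proposition 4.2 (Complex windows).** *The function $\Phi(\cdot,u)$ extends holomorphically to $\{\operatorname{Re}z>0\}$. There $|\Phi(z,u)|\le1$ and*
$$|\Phi(z,u)-\Phi(0,u)|\le C\big(|u|^2|z|^{2H}+|\operatorname{Re}u|\big)\frac{|z|}{\operatorname{Re}z}.$$

For the lower bound, time is measured in sampling intervals. Put
$$m:=\lceil2\log n\rceil,\qquad\Lambda:=(4q+12)\log m\asymp\log\log n .$$
A *regime process* $(B_t,S_t)\in\mathbb R^D\times\{0,1\}$ is drawn from a fixed law at time $0$. It is redrawn independently from that law at the points of a Poisson process of rate $\gamma\in(0,1]$.

**Theorem 4.3 (Processes with indistinguishable integrals).** *For $n\ge n_0(q)$ and every regime process there are non-negative processes $\eta^+,\eta^-$ with the following properties. The constants depend only on $q$.*

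*(a) Each triple $(B,S,\eta^\pm)$ is a function of a stationary reversible Markov jump process whose $\beta$-mixing coefficients are at most $Ce^{-\gamma t/2}$.*

*(b) $\mathbb E|\eta_t^\pm-\eta_0^\pm|^2\le C\min(1,\Lambda t)$.*

*(c) Given $(B_0,S_0)$, the variable $\eta_0^\pm$ has a law $\pi^\pm_{S_0}$. The four laws $\pi_0^\pm,\pi_1^\pm$ have the same mean, and their $q$-th moments are at most $C$. Moreover $\pi_0^+=\pi_0^-$, and*
$$|\mathcal F\pi_1^+(\omega)-\mathcal F\pi_1^-(\omega)|\ge c\,\omega^2\qquad\text{for }|\omega|\le c.$$

*(d) Given the path of $(B,S)$, the laws of $\big(\int_{j-1}^j\eta^+_t\,dt\big)_{j\le n}$ and $\big(\int_{j-1}^j\eta^-_t\,dt\big)_{j\le n}$ are within $Cn^{-1/2}$ in total variation.*

The construction uses particles, each of which releases an exponentially distributed amount of variance. The speed of release affects the spot law but not the amount. In regime $S=1$ we compare two populations with speeds $(\Lambda,3\Lambda)$ against two with speeds $(2\Lambda,2\Lambda)$.

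The laws of the integrals then differ by terms of order $e^{-\Lambda}$ per observation. This alone would require $\Lambda\asymp\log n$. We cancel those terms by adding rare, long-lived particles, which allows $\Lambda\asymp\log\log n$. Their intensities are the positive and negative parts of a signed interpolation formula, as in the moment-matching method of [13].

## 5 Appendix

### 5.1 Useful inequalities

We use Ibragimov's inequality [10]. If two real random variables are bounded by $1$ and their $\sigma$-fields have strong mixing coefficient $\alpha$, then their covariance is at most $4\alpha$ in modulus.

The next lemma is a weighted form of classical interpolation with a Blaschke product.

**Lemma 5.1.** *For $\tau\in[4/L,1/2]$ the weights (2.1) are well defined, and $\sum_j|w_j|\le8^N$. If $F$ is bounded and holomorphic on $\{\operatorname{Re}z>0\}$, then*
$$\Big|\sum_jw_jF(j)-F(\tau)\Big|\le Ce^{-\tau L}\sup_{\operatorname{Re}z=1/L}\frac{|F(z)-F(\tau)|}{|Lz|^2}.$$

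*Proof.* Let $R(z)=\prod_{j\le N}\frac{j+z}{j-z}$. Its residue at $j$ is $(-1)^jj\binom Nj\binom{N+j}j$. Put
$$w_j'=\frac{\tau^3}{R(\tau)}\,\frac{(-1)^{j-1}}{j^2(j-\tau)}\binom Nj\binom{N+j}j .$$
Closing the contour to the right gives
$$\sum_jw_j'F(j)-F(\tau)=\frac{\tau^3}{2\pi\mathrm i\,R(\tau)}\int_{\operatorname{Re}z=1/L}\frac{F(z)R(z)}{z^3(z-\tau)}\,dz .$$

For $0\le y\le1/2$ we have $2y\le\log\frac{1+y}{1-y}\le3y$. Hence $R(\tau)\ge e^{2x}$, where $x=\tau L\ge4$. On the line of integration, $|R(z)|\le R(1/L)\le e^3$ and $|z-\tau|\ge|z|$, while $\int|z|^{-2}|dz|=\pi L$. Therefore
$$\Big|\sum_jw'_jF(j)-F(\tau)\Big|\le\tfrac12e^3x^3e^{-2x}\sup_{\operatorname{Re}z=1/L}\frac{|F(z)|}{|Lz|^2}. \tag{5.1}$$

Taking $F=1$ gives $|\sum_jw_j'-1|\le32e^{-5}<1/4$. So $w_j=w_j'/\sum_iw_i'$ is well defined. The bound on $\sum_j|w_j|$ follows from $\tau\le1/2$ and $\binom{N+j}j\le4^N$. Finally apply (5.1) to $F-F(\tau)$. ∎

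### 5.2 Proof for Section 1

*Proof of Proposition 1.1.* Let $(T_i)$ be a unit Poisson process on $\mathbb R$ with i.i.d. marks $\ell_i\in[\Delta/4,\Delta]$. Put
$$V_t=1+\sum_i\Delta^2\ell_i^{-1}\mathbb 1_{\{T_i\le t<T_i+\ell_i\}}.$$
This process is $\Delta$-dependent and has bounded moments of each order. Also $\mathbb E|V_t-V_0|^2\le32\min(t,1)$. It is a function of the Markov process which lists the lengths and ages of the running pulses.

Every pulse has area $\Delta^2$. Pulses inside a given sampling interval have intensity $\Delta-\mathbb E\ell_1$. Pulses covering a given grid point have intensity $\mathbb E\ell_1$, and that point splits their area uniformly. So the law of the observations depends only on $\mathbb E\ell_1$. On the other hand, $\operatorname{Var}V_0=\Delta^4\,\mathbb E\ell_1^{-1}$. It remains to compare $\ell_1=\Delta/2$ with $\ell_1$ uniform on $\{\Delta/4,3\Delta/4\}$. ∎

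### 5.3 Proofs for Section 2

Write $u(\xi)=(1/N-\mathrm i\xi_l)_{l\le D}$.

**Lemma 5.2.** *For fixed $\Delta$ and large $n$, uniformly over $\mathcal V$ and $j\le N$,*
$$\mathbb E\sup_{|\xi|\le N}\big|\widehat\Phi_j(\xi)-\Phi(j\Delta,u(\xi))\big|\le e^{-N^2/4}.$$

*Proof.* Let $u$ be a coordinate of $u(\xi)$. Mellin inversion gives, for $x>0$,
$$e^{-ux}=e^{-x}+\frac1{2\pi}\int_{\mathbb R}\Gamma(-\mathrm i\omega)(u^{\mathrm i\omega}-1)\,x^{\mathrm i\omega}\,d\omega .$$
We have $\pi/2-|\arg u|\ge\operatorname{Re}u/|u|\ge1/(2N^2)$. Furthermore
$$|u^{\mathrm i\omega}-1|\le|\omega||\log u|\,e^{|\omega||\arg u|},\qquad|\Gamma(\mathrm i\omega)|^2=\frac{\pi}{\omega\sinh\pi\omega}.$$
Hence
$$|\Gamma(-\mathrm i\omega)(u^{\mathrm i\omega}-1)|\le C(\log N)(1+|\omega|)^{1/2}e^{-|\omega|/(2N^2)}. \tag{5.2}$$
Since $\mathbb E\cos\sqrt{2xU_1}=e^{-x}$, it follows that $\sup_x|\mathbb EG_u(xU_1)-e^{-ux}|\le e^{-N^2/3}$ for large $N$. By (1.2), the bias of $\widehat\Phi_j(\xi)$ is at most $Ce^{-N^2/3}$.

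Next write $G_u(y)=\int c_u(\omega)\psi_\omega(y)\,\nu(d\omega)$. Here $\nu$ is Lebesgue measure on $[-N^4,N^4]$ plus a unit mass at an extra point, and $\psi_\omega(y)=y^{\mathrm i\omega}$ except at that point, where it is $\cos\sqrt{2y}$. By (5.2), $|c_u|\le e^{2N^4}$ for large $N$.

For fixed $\omega_1,\dots,\omega_D$, the variables $\zeta_r=\prod_l\psi_{\omega_l}(Y_{r,j,l})$ are bounded by $1$ and do not depend on $\xi$. If $|r-r'|\ge DN$, they are independent given $X$, and their conditional means depend only on $V$ over the respective windows. Ibragimov's inequality and (A₂) therefore bound the variance of their average by $C(N+\Delta^{-1})/n$. Integrating over $\omega_1,\dots,\omega_D$ gives
$$\mathbb E\sup_{|\xi|\le N}|\widehat\Phi_j(\xi)-\mathbb E\widehat\Phi_j(\xi)|\le C\big(3N^4e^{2N^4}\big)^D\Big(\frac{N+\Delta^{-1}}n\Big)^{1/2}.$$
The claim follows because $n\ge e^{N^5}$. ∎

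*Proof of Theorem 2.1.* Let $|\xi|\le N$ and $F(z)=\Phi(\Delta z,u(\xi))$. Since $N\ge e^{L-1}$, we have $1/N\le(\Delta/L)^{2H}$ for large $n$. On the line $\operatorname{Re}z=1/L$, Proposition 4.2 and $2H\le1$ then give
$$|F(z)-F(\tau)|\le C(1+|\xi|^2)(\tau\Delta)^{2H}|Lz|^2 .$$
For real $t$ we also have $|\Phi(t,u(\xi))-\Phi(t,-\mathrm i\xi)|\le C/N$. Lemmas 5.1 and 5.2 now yield, simultaneously for all $|\xi|\le N$,
$$|\widehat\varphi_\tau(\xi)-\Phi(\tau\Delta,-\mathrm i\xi)|\le Ce^{-\tau L}(1+|\xi|^2)(\tau\Delta)^{2H}+\mathcal R, \tag{5.3}$$
where $\mathbb E\mathcal R\le C/N+8^Ne^{-N^2/4}\le C/N$.

By Proposition 4.1, $|\Phi(t,-\mathrm i\xi)-\varphi(\xi)|\le C|\xi|^2t^{2H}$. Frequencies $|\xi|>N$ contribute at most $N^{-2}$ to $\mathsf d$. Taking $\tau=4/L$ proves the first claim.

For the second claim, let $P_t$ be the law of $\overline V_t$. Apply Proposition 4.1 to $\phi=\kappa_k*\psi$ with $\|\psi\|_\infty\le1$. By duality,
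$$\|\kappa_k*(P_{t_n}-P_0)\|_1\le Ck^2t_n^{2H}.$$
By (5.3) and $e^{-\tau_nL}=L^{-2D}$, for $1\le k\le L$,
$$\int_{|x|\le L}|\widehat f_k-\kappa_k*P_{t_n}|\le CL^Dk^D\big(L^{-2D}k^2t_n^{2H}+\mathcal R\big).$$
Finally $\mathbb P(|V_0|>L)\le CL^{-2}\le t_n^{2H}$ for large $n$. Thus, simultaneously for $1\le k\le L$,
$$\|\widehat f_k-f\|_1\le\|f-\kappa_k*f\|_1+C_0k^2t_n^{2H}+\mathcal R',\qquad\mathbb E\mathcal R'\le CL^{2D}e^{-L}. \tag{5.4}$$
This proves the second claim. ∎

*Proof of Theorem 2.2.* Take $\chi_0=C_0+1$. Let $k_*$ be the least positive integer with $Kk_*^{-s}\le\operatorname{pen}(k_*)$. For large $n$ we have $k_*\asymp t_n^{-2H/(s+2)}$ and $k_*\le L$.

On the event $\{\mathcal R'\le t_n^{2H}\}$, (5.4) gives $\|\widehat f_k-f\|_1\le2\operatorname{pen}(k)$ for $k_*\le k\le L$. Hence $\widehat k\le k_*$ and
$$\|\widehat f_{\widehat k}-f\|_1\le\|\widehat f_{\widehat k}-\widehat f_{k_*}\|_1+\|\widehat f_{k_*}-f\|_1\le6\operatorname{pen}(k_*).$$
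The complement has probability at most $t_n^{-2H}\mathbb E\mathcal R'$, and there the loss is at most $K+CL^2+\mathcal R'$. Its contribution is smaller than any power of $1/L$. ∎

*Proof of Theorem 2.3.* Let $\mathbf 1=(1,\dots,1)\in\mathbb R^D$. By linear independence there is an affine map $x\mapsto\Sigma(x)$ into the symmetric matrices with $\Sigma(\mathbf1)=I$ and $a_l^T\Sigma(x)a_l=x_l$. Fix a smooth density $f_0$, supported in a ball around $\mathbf 1$ of radius at most $1$ on which $\Sigma(x)$ is positive definite.

Let $k\ge0$. Take the regime process with
$$\gamma=\Delta,\qquad B_0\sim f_0,\qquad\mathbb P(S_0=1\mid B_0=x)=\tfrac12(1+\cos kx_1).$$
With $\delta=(\Delta/\Lambda)^H\asymp\varepsilon_n^H$ and $\eta^\pm$ from Theorem 4.3, define
$$\Sigma_t^\pm=\Sigma(B_{t/\Delta})+\delta\,\eta^\pm_{t/\Delta}I,\qquad\text{so that}\qquad V_t^\pm=B_{t/\Delta}+\delta\,\eta_{t/\Delta}^\pm\mathbf 1 .$$
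By (b),
$$\mathbb E|V_t^\pm-V_0^\pm|^2\le C\min(1,t)+C\delta^2\min(1,\Lambda t/\Delta)\le Ct^{2H}.$$
With (a) and (c), this shows that both models lie in $\mathcal V$ for large $K$.

Given the regime path and the integrals in (d), the prices and the integrated covariance matrices have the same law in both models. So the two laws of the data are within $Cn^{-1/2}$ in total variation. By Le Cam's two-point inequality [16], the maximal risk is at least a constant times the distance between the two targets. It remains to check smoothness and to bound this distance from below.

Let $g(x)=\frac12f_0(x)(1+\cos kx_1)$, and let $\Pi^\pm_i$ be the image of $\pi_i^\pm$ under $y\mapsto\delta y\mathbf 1$. The density of $V_0^\pm$ is
$$f_\pm=f_0*\Pi_0^\pm+g*(\Pi_1^\pm-\Pi_0^\pm).$$
The means agree. By Taylor's formula, the last term is therefore the second derivative $g''$ of $g$ in direction $\mathbf 1$, convolved with a signed measure of total variation at most $C\delta^2$. For an integer $s'\ge s$ and $k'\ge1$,
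$$\|g''-\kappa_{k'}*g''\|_1\le C(1+k)^2\min\{1,((1+k)/k')^{s'}\}.$$
Consequently $|f_\pm|_s\le C+C\delta^2(1+k)^{s+2}$. Both models lie in $\mathcal V_s$ whenever $k\le\delta^{-2/(s+2)}$.

Since $\pi_0^+=\pi_0^-$, part (c) gives, for $|\delta\omega|\le c$,
$$|\varphi_+(\omega e_1)-\varphi_-(\omega e_1)|\ge c\,|\mathcal Fg(\omega e_1)|\,\delta^2\omega^2 .$$
Note that $\delta\to0$ uniformly in $\Delta$.

First take $k=0$ and $\omega=1$. Then $|\mathcal Fg(e_1)|\ge\cos1$, so $\mathsf d(\varphi_+,\varphi_-)\ge c\delta^2$.

Next take $k=\omega=\delta^{-2/(s+2)}$. Then $k\delta\to0$ and $\mathcal Fg(ke_1)\to1/4$, so
$$\|f_+-f_-\|_1\ge ck^2\delta^2=c\,\delta^{2s/(s+2)}.\qquad∎$$

### 5.4 Proofs for Section 4

*Proof of Proposition 4.1.* By (A₃) and Jensen's inequality, $\mathbb E|\overline V_t-V_0|^2\le Ct^{2H}$. This controls the second-order Taylor remainder at $V_0$. The first-order term is a sum over $l$ of averages, over times $s\le Dt$, of
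$$\mathbb E\big[\partial_l\phi(V_0)(V_{s,l}-V_{0,l})\big]=-\tfrac12\mathbb E\big[(\partial_l\phi(V_s)-\partial_l\phi(V_0))(V_{s,l}-V_{0,l})\big].$$
The equality holds by reversibility. The right side is at most $C\|\nabla^2\phi\|_\infty t^{2H}$ in modulus. ∎

*Proof of Proposition 4.2.* Write $V_{t,l}=v_l(X_t)$. Truncating the $v_l$ preserves the bounds in (A₃). By Vitali's theorem it is therefore enough to treat bounded $v_l$, with constants independent of the bound.

The transition semigroup of $X$ is strongly continuous and symmetric on $L^2$ of the stationary law. So it equals $e^{-tA}$ with $A\ge0$ self-adjoint. The Feynman–Kac formula gives, for real $z>0$,
$$\Phi(z,u)=\big\langle e^{-zA-u_1v_1}\cdots e^{-zA-u_Dv_D}1,\,1\big\rangle .$$
For $\operatorname{Re}z>0$ each factor is a contraction, because $zA+u_lv_l$ is m-accretive. Each factor is holomorphic in $z$ by its Dyson series. This proves the first two assertions.

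Fix $z$ and put $t=|z|$. Let $p(s)=u_lv_l$ for $s\in(D-l,D-l+1)$. On $[0,D]$ solve
$$\partial_sg^z_s=-(zA+p(s))g^z_s,\qquad\partial_s\tilde g_s=-\big(tA+\overline{p(D-s)}\big)\tilde g_s,\qquad g^z_0=\tilde g_0=1 .$$
The semigroups involved are analytic. So the solutions are continuous, and between integers they are differentiable with values in the domain of $A$. Put
$$\mathcal E(g)=\int_0^D\|A^{1/2}g_s\|^2\,ds.$$
Differentiating $\|g_s^z\|^2$ gives $2\operatorname{Re}z\;\mathcal E(g^z)\le1-\|g_D^z\|^2$.

*Real time.* We have $g^t_D(X_0)=\mathbb E[\exp(-\sum_l u_l\overline V_{t,l})\mid X_0]$. Pair it with the unit vector $\exp(-\mathrm i\sum_l\operatorname{Im}u_l\,v_l)$, and use $1-e^{-x}\cos y\le x+y^2/2$ for $x\ge0$. This yields
$$t\,\mathcal E(g^t)\le1-\|g_D^t\|\le\mathbb E\langle\operatorname{Re}u,\overline V_t\rangle+\tfrac12|u|^2\,\mathbb E|\overline V_t-V_0|^2\le C\Theta,$$
where $\Theta=|u|^2t^{2H}+|\operatorname{Re}u|$. The same argument, with the windows in reverse order, gives $t\,\mathcal E(\tilde g)\le C\Theta$.

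*Complex time.* Since $\operatorname{Re}p\ge0$,
$$\tfrac12\partial_s\|g_s^z-g_s^t\|^2\le-\operatorname{Re}z\,\|A^{1/2}g_s^z\|^2+2t\,\|A^{1/2}g_s^z\|\,\|A^{1/2}g_s^t\| .$$
The integral of the left side is non-negative. By the Cauchy–Schwarz inequality,
$$\mathcal E(g^z)^{1/2}\le\frac{2t}{\operatorname{Re}z}\,\mathcal E(g^t)^{1/2}.$$
Finally, $\partial_s\langle g_s^z,\tilde g_{D-s}\rangle=(t-z)\langle Ag_s^z,\tilde g_{D-s}\rangle$. The scalar product on the left equals $\Phi(t,u)$ at $s=0$ and $\Phi(z,u)$ at $s=D$. Hence
$$|\Phi(z,u)-\Phi(t,u)|\le2t\,\mathcal E(g^z)^{1/2}\mathcal E(\tilde g)^{1/2}\le C\Theta\,\frac t{\operatorname{Re}z}.$$
Proposition 4.1 gives $|\Phi(t,u)-\Phi(0,u)|\le C\Theta$, which completes the proof. ∎

*Proof of Theorem 4.3.* Throughout, $n$ is large, so that $\Lambda^2/m$ is small.

**Step 1: particle systems.** We use reversible linear migration processes, as in [11]. For $b\in\{-1,0,1\}$ and $\theta,\mu\ge0$ put
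$$\lambda_t=\Lambda(2+bS_t),\qquad Q_t=\begin{pmatrix}\lambda_t&0\\0&\lambda_t+\mu\end{pmatrix},\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad C_t=Q_t-\theta J .$$
Let $h\in(0,\infty)^2$ satisfy $C_th>0$ in both regimes, and let $w>0$ be a weight. Given the regime path, particles move independently on $\{1,2\}$ as follows.

- They are born in state $x$ at rate $wh_x(C_th)_x$.
- They jump from $x$ to the other state $y$ at rate $\theta h_y/h_x$.
- They die in state $x$ at rate $(C_th)_x/h_x$.

The total rate of leaving $x$ is $(C_t)_{xx}$. A particle in state $x$ contributes $(Q_t)_{xx}/\Lambda$ to the output $\eta_t$. We also allow the *basic system* $\theta=\mu=0$, $h=(1,0)$, in which state 2 is absent.

In both regimes, independent Poisson counts with means $wh_x^2$ satisfy detailed balance. We start the counts from this law, independently of the regime. The regime together with finitely many such systems is then a stationary reversible Markov process.

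**Step 2: the Laplace exponent.** Condition on the regime path. Let $u_1,\dots,u_n\ge0$, and set $u(t)=u_j$ on $(j-1,j]$. The particle trajectories form a Poisson process. Its exponential formula gives $\mathbb E\exp(-\int_0^nu(t)\eta_t\,dt)=e^{-w\Psi(h)}$, where
$$\Psi(h)=\int_0^n\frac{u(t)}\Lambda\langle Q_th,y_t\rangle\,dt,\qquad\dot y_t=C_th-\Big(C_t+\frac{u(t)}\Lambda Q_t\Big)y_t,\qquad y_0=h. \tag{5.5}$$
Indeed, $wh_xy_{t,x}$ is the expected number of particles in state $x$ at time $t$, each discounted by the exponential of minus its own contribution to $\int_0^tu\eta$. The differential equation is the forward equation for this quantity.

Formula (5.5) defines a quadratic form in $h$ on all of $\mathbb R^2$. We evaluate it when $\theta Jh=0$. This covers the basic system and the vector $h^*=(1,-1)$.

Put $\rho_j=(1+u_j/\Lambda)^{-1}$, with $\rho_0=\rho_{n+1}=1$, and $\nabla_j=\rho_j-\rho_{j+1}$. On $(j-1,j]$ the equation reads
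$$\dot y_t=-(Q_t/\rho_j-\theta J)(y_t-\rho_jh).$$
The time-dependent part of $Q_t$ is a multiple of the identity. So the propagator over this interval is
$$E_j=e^{\theta-\bar\lambda_j/\rho_j}\,e^{M_j},\qquad\bar\lambda_j=\int_{j-1}^j\lambda_t\,dt,\qquad M_j=\begin{pmatrix}0&\theta\\\theta&-\mu/\rho_j\end{pmatrix}.$$
By induction, $y_j=\rho_jh+\sum_{i<j}\nabla_iE_j\cdots E_{i+1}h$.

Pairing the differential equation with $h$ shows that the integrand in (5.5) equals $(1-\rho_j)(\langle Q_th,h\rangle-\langle h,\dot y_t\rangle)$. Summation by parts now gives
$$\Psi(h)=\sum_{j=1}^n(1-\rho_j)\int_{j-1}^j\langle Q_th,h\rangle\,dt+|h|^2\sum_{j=0}^n\nabla_j\rho_j+\sum_{0\le i<j\le n}\nabla_i\nabla_j\langle h,E_j\cdots E_{i+1}h\rangle .$$

Let $\mathcal D$ be the second difference in $b$, that is, $\mathcal DF=F|_{b=1}+F|_{b=-1}-2F|_{b=0}$. The first two sums are affine in $b$, so $\mathcal D$ removes them. With $p=e^{\theta-\Lambda}$ we obtain
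$$\mathcal D\Psi(h)=\sum_{0\le i<j\le n}T_{ij}\;p^{\,j-i}\,\langle h,e^{M_j}\cdots e^{M_{i+1}}h\rangle,\qquad T_{ij}=\nabla_i\nabla_j\,\mathcal D\prod_{l=i+1}^je^{\Lambda-\bar\lambda_l/\rho_l}. \tag{5.6}$$
The factors $T_{ij}$ do not depend on $\theta$, $\mu$ or $h$. For the basic system, whose exponent we call $\Psi_0$, the coefficient of $T_{ij}$ is $p_0^{\,j-i}$ with $p_0=e^{-\Lambda}$.

**Step 3: the two processes.** Let
$$p_\iota=\tfrac14\sin^2\frac{(2\iota-1)\pi}{4m},\qquad\iota=1,\dots,m,$$
be the Chebyshev nodes of $[0,1/4]$. They satisfy $p_\iota\ge1/(16m^2)$. By the discrete orthogonality of the Chebyshev polynomials, their Lagrange polynomials $\ell_\iota$ are bounded by $2$ on $[0,1/4]$. Define
$$\theta_\iota=\Lambda+\log p_\iota,\qquad\mu_\iota=\frac{m^2}{p_\iota},\qquad\mathsf a_\iota=\frac{p_0\,\ell_\iota(p_0)}{p_\iota},\qquad\mathsf b_\iota=\ell_\iota(0).$$
Then $0<\theta_\iota\le\Lambda-\log4$ and $4m^2\le\mu_\iota\le16m^4$. Lagrange interpolation gives
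$$\sum_\iota\mathsf a_\iota p_\iota^k=p_0^k\quad(1\le k\le m),\qquad\sum_\iota\mathsf b_\iota\mu_\iota^{-k}=\mathbb 1_{\{k=0\}}\quad(0\le k<m). \tag{5.7}$$
Moreover $\sum|\mathsf a_\iota|\le32m^3e^{-\Lambda}\le1$ and $\sum|\mathsf b_\iota|\le2m$.

The vector $h^*$ does not define a particle system, but the vectors $h^{(\nu)}=(1,\nu/m)$, $\nu=1,2,3$, do. Indeed, for parameters $(\theta_\iota,\mu_{\iota'})$ their two death rates are at least
$$\log4-3\Lambda/m\ge1\qquad\text{and}\qquad4m^2-\Lambda m\ge1 .$$
Quadratic interpolation in the second coordinate gives numbers $\mathsf c_\nu$, with $|\mathsf c_\nu|\le Cm^2$, such that $\Psi(h^*)=\sum_\nu\mathsf c_\nu\Psi(h^{(\nu)})$ for every quadratic form $\Psi$.

Write $\Psi_{\iota\iota'}$ for the form (5.5) with parameters $(\theta_\iota,\mu_{\iota'})$, and put
$$\Xi=\mathcal D\Psi_0-\sum_{\iota,\iota',\nu}\mathsf a_\iota\mathsf b_{\iota'}\mathsf c_\nu\,\mathcal D\Psi_{\iota\iota'}(h^{(\nu)}). \tag{5.8}$$
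After expanding $\mathcal D$, this is a finite signed combination of exponents of particle systems. Give each system the absolute value of its coefficient as weight, and let the systems be independent given the regime. Let $\eta^+$ be the total output of the systems with positive coefficient, and $\eta^-$ that of the systems with negative coefficient. Their conditional Laplace exponents satisfy $\Psi^+-\Psi^-=\Xi$.

**Step 4: proof of (d).** Let $\mathcal A$ be the Banach algebra of Laplace transforms of finite complex measures on $[0,\infty)^n$, normed by total variation. In this algebra
$$\|\rho_j\|=1,\qquad\|e^{-x/\rho_j}\|=e^{-x}\quad(x\ge0).$$
As $\bar\lambda_l\ge\Lambda$, we get $\|T_{ij}\|\le16$. Matrices over $\mathcal A$ are normed by the maximal row sum.

Fix $\theta=\theta_\iota$ and write $\epsilon=1/\mu$. Put
$$\sigma=\frac{2\epsilon\theta\rho_j}{1+\sqrt{1+4(\epsilon\theta\rho_j)^2}},\qquad P=\frac1{1+\sigma^2}\begin{pmatrix}1&\sigma\\\sigma&\sigma^2\end{pmatrix}.$$
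The eigenvalues of $M_j$ are $\theta\sigma$ and $-\mu/\rho_j-\theta\sigma$, and $P$ is the spectral projection for the first. Thus
$$e^{M_j}=\Gamma_j(\epsilon)+e^{-\mu/\rho_j}e^{-\theta\sigma}(I-P),\qquad\Gamma_j(\epsilon):=e^{\theta\sigma}P .$$

For complex $|\epsilon|\le1/m$ the power series defining $\sigma$ converges in $\mathcal A$, with $\|\sigma\|\le C\Lambda/m$. Hence $\Gamma_j$ is holomorphic on this disc, and $\Gamma_j(0)=\operatorname{diag}(1,0)$. Both $\Gamma_j$ and $e^{-\theta\sigma}(I-P)$ have norm at most $3/2$ there.

Let $k=j-i\ge1$ and
$$F(\epsilon)=\langle h^*,\Gamma_j(\epsilon)\cdots\Gamma_{i+1}(\epsilon)h^*\rangle,$$
where the pairing is bilinear. Then $F(0)=1$, and $\|F\|\le2^{k+1}$ on the disc. At $\epsilon=1/\mu_{\iota'}\le1/(4m^2)$ we have two error bounds.

- By Cauchy's estimates, $F$ differs from its Taylor polynomial of degree $m-1$ by at most $2^{k+2}(4m)^{-m}$.
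- Replacing each $\Gamma_l$ by $e^{M_l}$ changes $F$ by at most $k2^{k+1}e^{-4m^2}$.

Multiply by $p_\iota^k\le4^{-k}$ and use the second identity in (5.7). With $M_l$ evaluated at $(\theta_\iota,\mu_{\iota'})$, we get for every $k\ge1$
$$\Big\|\sum_{\iota'}\mathsf b_{\iota'}\,p_\iota^k\,\langle h^*,e^{M_j}\cdots e^{M_{i+1}}h^*\rangle-p_\iota^k\Big\|\le Cm\big((4m)^{-m}+e^{-4m^2}\big)\le4^{-m}.$$
By the first identity in (5.7), $p_0^k-\sum_\iota\mathsf a_\iota p_\iota^k$ vanishes for $k\le m$. For $k>m$ it is at most $2\cdot4^{-m}$ in modulus. Inserting (5.6) into (5.8), we conclude that $\Xi\in\mathcal A$ and
$$\|\Xi\|\le Cn^24^{-m}\le Cn^{-1/2}.$$
Since $e^{-\Psi^-}$ is the transform of a probability measure,
$$\|e^{-\Psi^+}-e^{-\Psi^-}\|\le\|e^{-\Xi}-1\|\le Cn^{-1/2}.$$
This is (d).

**Step 5: proof of (a)–(c).** In each process the basic particles have mean number $2$, rates at most $3\Lambda$, and contributions at most $3$. The other particles have rates and contributions at most $Cm^4$, and their mean number is
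$$\bar w\le Cm^6e^{-\Lambda}=Cm^{-4q-6}.$$

*(a)* Reversibility was shown in Step 1. Couple two copies with independent stationary initial states by giving them the same redrawing times and values. After the first redrawing, also give them the same newborn particles. At that time the copies hold at most $6$ older particles in expectation, and each dies at rate at least $1$. So the copies differ at time $t$ with probability at most $e^{-\gamma t/2}+6e^{-t/2}$. This bounds the $\beta$-mixing coefficient.

*(b)* If no redrawing occurs in $[0,t]$, then $\eta_t^\pm-\eta_0^\pm$ is a centred Poisson sum over the trajectories whose states at times $0$ and $t$ differ. Its variance is at most
$$C\min(1,\Lambda t)+Cm^8\bar w\min(1,m^4t)\le C\min(1,\Lambda t).$$
A redrawing has probability at most $\min(1,t)$. Given any regime path, the second moments of $\eta_0^\pm$ and $\eta_t^\pm$ are at most $C+Cm^8\bar w\le C$. This proves (b).

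*(c)* The laws $\pi_i^\pm$ are compound Poisson, with $q$-th moments at most $C+Cm^{4q}\bar w\le C$. Each second difference in (5.8) assigns the systems $b=\pm1$, with equal weights, to one process. It assigns the system $b=0$, with twice that weight, to the other. The contribution of a particle depends on $b$ only through the summand $bS_0$. Hence $\pi_0^+=\pi_0^-$, and all four means agree. For the same reason
$$\frac{\mathcal F\pi_1^+(\omega)}{\mathcal F\pi_1^-(\omega)}=\exp\Big\{(2\cos\omega-2)\big(e^{2\mathrm i\omega}+O(m^{-4q-6})\big)\Big\}.$$
Since $|\mathcal F\pi_1^-(\omega)|\ge1-C|\omega|$, the last assertion of (c) follows. ∎

## References

[1] D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020), 36–67.

[2] S. Brenner Miguel. Volatility density estimation by multiplicative deconvolution. arXiv:2210.00054, 2022.

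[3] P. Carmona and L. Coutin. Fractional Brownian motion and the Markov property. *Electron. Commun. Probab.* 3 (1998), 95–107.

[4] K. Christensen, W. Liu, Z. Liu and Y. Potiron. The realized copula of volatility. arXiv:2604.15811, 2026.

[5] F. Comte and V. Genon-Catalot. Penalized projection estimator for volatility density. *Scand. J. Statist.* 33 (2006), 875–893.

[6] V. Genon-Catalot, T. Jeantheau and C. Larédo. Stochastic volatility models as hidden Markov models and statistical applications. *Bernoulli* 6 (2000), 1051–1079.

[7] E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32 (2004), 2223–2253.

[8] L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63 (1995), 767–804.

[9] L. R. Haff, P. T. Kim, J.-Y. Koo and D. St. P. Richards. Minimax estimation for mixtures of Wishart distributions. *Ann. Statist.* 39 (2011), 3417–3440.

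[10] I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7 (1962), 349–382.

[11] F. P. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[12] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990), 454–466.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999), 221–253.

[14] J. Li, V. Todorov and G. Tauchen. Volatility occupation times. *Ann. Statist.* 41 (2013), 1865–1891.

[15] R. Maillet and G. Szymanski. Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009, Chapter 2.

[17] V. Todorov and G. Tauchen. The realized Laplace transform of volatility. *Econometrica* 80 (2012), 1105–1127.

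[18] B. van Es, P. Spreij and H. van Zanten. Nonparametric volatility density estimation. *Bernoulli* 9 (2003), 451–465.

[19] H. van Zanten and P. Zareba. A note on wavelet density deconvolution for weakly dependent data. *Stat. Inference Stoch. Process.* 11 (2008), 207–219.
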